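# Characterization and hardness of the sample complexity of realizable learning under non-interactive local privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under non-interactive local differential privacy, the sample complexities of agnostic learning and of refutation are characterized by efficiently computable matrix norms. The corresponding question for realizable learning has remained open. We introduce a dimension that characterizes realizable learning for every finite class $C$, up to a factor $O(\log|C|)$ and a constant factor in the accuracy. We then prove that no efficiently computable quantity can replace it, even up to polynomial factors, unless NP has quasi-polynomial time algorithms. We also show, unconditionally, that the two methods used so far, two-point lower bounds and reduction to refutation, can both be exponentially loose.

## 1. Introduction

Local differential privacy (LDP) is a standard model for learning from data that are not entrusted to a central party. Each user holds one example and releases only a randomized message about it. The model is closely related to learning with statistical queries, and we refer to [14] for this connection and to [5] for the statistical theory. The protocols that are easiest to deploy are non-interactive: all users answer once and simultaneously.

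This work concerns distribution-free PAC learning with such protocols in the realizable case, where the labels are given by an unknown concept from a known class $C$. Already [14] showed that the absence of interaction can have an exponential cost. Daniely and Feldman [4] proved that, for classes closed under negation, the number of users is at least polynomial in the margin complexity of $C$, and they asked whether a matching upper bound holds. Dagan and Feldman [3] showed that it does not, by an exponential lower bound for large-margin halfspaces.

The agnostic case is much better understood. By results of Edmonds, Nikolov and Ullman [7] and of Edmonds, Nikolov and Pitassi [6], its sample complexity is determined by the approximate $\gamma_2$ norm of the concept matrix, up to a factor $O(\log|C|)$ and a logarithmic factor in the accuracy. The study [6] also characterizes realizable refutation, the task of distinguishing realizable distributions from those on which every hypothesis errs often. Both quantities are efficiently computable, and the second gives an upper bound for realizable learning. A characterization of realizable learning itself is stated in [6] as an open problem.

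For interactive algorithms, general characterizations are available through statistical dimensions [9] and decision-estimation coefficients [2]. These allow the queries to depend on a reference distribution. A non-interactive protocol must choose its queries before it knows which reference distribution is relevant. Our dimension accounts for this by a game in which the queries are chosen first.

Our main findings are the following.

- For every finite class, the value of this game determines the realizable sample complexity up to a factor $O(\log|C|)$ and a constant factor in the accuracy (Theorem 1).
- Unless NP has quasi-polynomial time algorithms, no efficiently computable quantity determines it even up to polynomial factors (Theorem 2 and Corollary 1). So a characterization of the kind obtained in [6,7] does not exist.
- The lower bounds of [3,4,6] compare two distributions at a time. We give classes for which this method is exponentially loose. We also give classes, closed under negation, for which learning is exponentially easier than refutation (Corollaries 2 and 3).

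Section 2 describes the model and collects auxiliary estimates. Section 3 contains the characterization and Section 4 the hardness result. Section 5 presents the examples.

## 2. Setting

### 2.1. Model and standing assumptions

Let $X$ be a finite set, let $C\subseteq\{0,1\}^X$ with $|C|\ge2$, and put
$$Z=X\times\{0,1\},\qquad s=\log_2(|C||X|).$$
For $c\in C$, let $\mathcal P_c$ be the convex set of distributions on $Z$ under which $y=c(x)$ almost surely. A distribution is *realizable* if it belongs to some $\mathcal P_c$. We write $Df$ for the expectation of $f$ under $D$, and $\operatorname{err}_D(h)=D\{h(x)\ne y\}$.

Throughout, $0<\varepsilon\le1$. A *randomizer* is a Markov kernel $R$ on $Z$ with $R(A\mid z)\le e^\varepsilon R(A\mid z')$ for all $z,z'$ and all events $A$. In a *non-interactive protocol*, a shared random seed, independent of the data, selects randomizers $R_1,\dots,R_n$. User $i$ holds an independent example $z_i\sim D$ and sends a draw from $R_i(\cdot\mid z_i)$. The server computes a hypothesis $h\in\{0,1\}^X$ from the seed and the messages, which together form the *transcript*.

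The *sample complexity* $n(C,\alpha)$ is the least $n$ for which some such protocol satisfies
$$\mathbb P\{\operatorname{err}_D(h)>\alpha\}\le\tfrac14\qquad\text{for every realizable }D.$$

Our protocols use only *randomized response*. For a query $f:Z\to[-1,1]$, the user sends a random sign with mean $\theta f(z)$, where $\theta=\varepsilon/3$. This is a randomizer because $(1+\theta)/(1-\theta)\le e^\varepsilon$.

### 2.2. Information bounds and related auxiliary estimates

The following three facts are essentially known. We prove them in the form needed later.

**Lemma 1 (compare with [5,7]).** *Let $(P,Q)$ be a random pair of distributions on $Z$ such that $\mathbb E(Pf-Qf)^2\le\delta$ for every $f:Z\to[-1,1]$. For any protocol with $n$ users, the laws $\mathsf T_P,\mathsf T_Q$ of the transcript satisfy*
$$\mathbb E\,\mathrm{KL}(\mathsf T_P\|\mathsf T_Q)\le9n\varepsilon^2\delta,\qquad \mathbb E\,\mathrm{TV}(\mathsf T_P,\mathsf T_Q)\le3\varepsilon\sqrt{n\delta}.$$

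*Proof.* Fix the seed, one randomizer $R$, and a point $z_0\in Z$. Let $\rho_o(z)\in[e^{-\varepsilon},e^\varepsilon]$ be the density of $R(\cdot\mid z)$ with respect to $R(\cdot\mid z_0)$ at the message $o$. Bounding the KL divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(RP\|RQ)\le e^\varepsilon\int\big((P-Q)(\rho_o-1)\big)^2\,R(do\mid z_0).$$
Since $|\rho_o-1|\le(e-1)\varepsilon$, the expectation of the right side is at most $e(e-1)^2\varepsilon^2\delta\le9\varepsilon^2\delta$. Given the seed and $(P,Q)$, the messages are independent, so the divergences add. The second bound follows from Pinsker's and Jensen's inequalities. ∎

**Lemma 2.** *With $128\,n(C,\alpha)$ users one can achieve error at most $8\alpha$ with probability at least $31/32$, for every realizable distribution.*

*Proof.* Run 128 independent copies of an optimal protocol and take a majority vote. By Hoeffding's inequality, with probability at least $1-e^{-4}>31/32$, at most 48 copies have error above $\alpha$. In that case, whenever the vote is wrong, at least 16 of the other copies are wrong. The error of the vote is therefore at most $128\alpha/16$. ∎

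For integers $q,k\ge1$ put $L=70qk^2$ and $J=qL$. We split $\zeta\in\{0,1\}^J$ into $q$ blocks of length $L$, and denote the vector of their Hamming weights by $t(\zeta)\in\{0,\dots,L\}^q$.

**Lemma 3 (compare with the dual polynomial for OR in [17]).** *There are distributions $\nu_u$ on $\{0,1\}^J$, indexed by $u\in\{0,1\}^q$, whose marginals on any $k$ coordinates do not depend on $u$, and such that*
$$\nu_u\{t=u\}\ge0.9,\qquad \nu_u\{t=u'\}=0\quad\text{for all }u'\in\{0,1\}^q\setminus\{u\}.$$

*Proof.* Put $A=70q$ and consider the $k+2$ nodes $0,1,A,4A,\dots,k^2A$. The divided-difference weights $\prod_{a'\ne a}(a-a')^{-1}$, where $a,a'$ range over the nodes, annihilate all polynomials of degree at most $k$. Rescale them to weights $\omega$ with $\omega(0)=1$. Then
$$\omega(1)=-\prod_{j=1}^k\frac{Aj^2}{Aj^2-1}\le-1,\qquad 
|\omega(Aj^2)|=\frac{2\,(k!)^2}{(Aj^2-1)(k-j)!\,(k+j)!}\le\frac4{Aj^2}.$$
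The positive and negative parts of $\omega$ thus have the same total mass, which is at most $1+7/A$.

Normalizing these two parts gives distributions $\omega_0,\omega_1$ with disjoint supports and equal moments up to order $k$. They satisfy $\omega_0(0),\omega_1(1)\ge1-1/(10q)$. To draw from $\nu_u$, generate the blocks independently: block $j$ is a uniformly random string whose weight is drawn from $\omega_{u_j}$. The probability of any pattern on at most $k$ coordinates of a block is a polynomial of degree at most $k$ in its weight. This gives the claim about marginals. The other two claims follow from a union bound and from the disjointness of the supports. ∎

## 3. Characterization by the ambiguity dimension

A *cluster* $\mathcal K=(\pi,(D_c)_{c\in C})$ consists of a probability vector $\pi$ on $C$ and one distribution $D_c\in\mathcal P_c$ for each concept. We call it *$\alpha$-ambiguous* if no hypothesis serves nearly all of its members, that is, if
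$$\pi\{c:\operatorname{err}_{D_c}(h)\ge\alpha\}\ge\tfrac1{16}\qquad\text{for every }h\in\{0,1\}^X.$$
Such clusters exist for all $\alpha\le1$: take two concepts and a point on which they differ. The extent to which a query $f$ separates the members of a cluster is measured by
$$V_{\mathcal K}(f)=\operatorname{Var}_{c\sim\pi}(D_cf).$$

We define the *ambiguity dimension* $\mathrm{AD}(C,\alpha)$ by
$$\frac1{\mathrm{AD}(C,\alpha)}=\max_\mu\inf_{\mathcal K}\ \mathbb E_{f\sim\mu}V_{\mathcal K}(f)=\inf_\Pi\max_f\ \mathbb E_{\mathcal K\sim\Pi}V_{\mathcal K}(f).\tag{1}$$
Here $f\in\{-1,1\}^Z$, $\mu$ is a distribution on such queries, $\mathcal K$ is $\alpha$-ambiguous, and $\Pi$ is a finitely supported distribution on $\alpha$-ambiguous clusters. The second equality is the minimax theorem, which applies because there are finitely many queries and the payoff is bounded. As $V_{\mathcal K}$ is convex, allowing $f\in[-1,1]^Z$ changes neither side.

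The dimension is always finite. Indeed, let $\mu$ be uniform and let $c,c'\sim\pi$ be independent. Since $\operatorname{err}_{D_{c'}}(c')=0$, the Cauchy–Schwarz inequality gives
$$\mathbb E_\mu V_{\mathcal K}(f)=\tfrac12\mathbb E\|D_c-D_{c'}\|_2^2\ge\frac{\mathbb E\operatorname{err}_{D_c}(c')^2}{2|X|}\ge\frac{\alpha^2}{32|X|}.\tag{2}$$

Our first main result is the following.

**Theorem 1.** *For every class $C$ and all $0<\alpha\le1/9$,*
$$2^{-21}\,\frac{\mathrm{AD}(C,9\alpha)}{\varepsilon^2}\ \le\ n(C,\alpha)\ \le\ \left\lceil 288\,\frac{\mathrm{AD}(C,\alpha/16)\,\ln|C|}{\varepsilon^2}\right\rceil.$$

Thus the sample complexity is governed by a game with a single query, in which neither privacy nor the number of users appears. The loss is no larger than in the agnostic characterization of [6].

The upper bound rests on the next lemma. Its use of the chain rule, and the subsequent passage from priors to the worst case, follow the analysis of interactive decision making in [15,10].

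Fix $\mu$. Each user draws a query $f_i\sim\mu$ independently and sends it together with the randomized response $\beta_i$ to that query. Let $T_i$ denote the first $i$ messages. Suppose that the pair $(c,D)$, with $D\in\mathcal P_c$, is drawn from a finitely supported prior, and define
$$\pi_i=\text{the law of }c\text{ given }T_i,\qquad D_{i,c}=\mathbb E[D\mid T_i,c].$$
If $\pi_i(c)=0$, choose $D_{i,c}\in\mathcal P_c$ arbitrarily. Because each $\mathcal P_c$ is convex, $\mathcal K_i=(\pi_i,(D_{i,c})_c)$ is a cluster. This is what allows us to pay for the entropy of $c$ only, and not for that of $D$.

**Lemma 4.** *For every prior and every $n$,*
$$\sum_{i=0}^{n-1}\mathbb E\big[\mathbb E_{f\sim\mu}V_{\mathcal K_i}(f)\big]\le\frac{18\ln|C|}{\varepsilon^2}.$$

*Proof.* The query $f=f_{i+1}$ is independent of $(c,D,T_i)$. Given $(T_i,c,f)$, the sign $\beta_{i+1}$ therefore has mean $\theta D_{i,c}f$. Given only $(T_i,f)$, its mean is the $\pi_i$-average of these numbers. By Pinsker's inequality, the KL divergence between two random signs is at least half the squared difference of their means. Hence
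$$I(c;f_{i+1},\beta_{i+1}\mid T_i)\ge\frac{\theta^2}2\,\mathbb E\big[\mathbb E_\mu V_{\mathcal K_i}(f)\big].$$
The left sides sum to $I(c;T_n)\le\ln|C|$. ∎

*Proof of Theorem 1.* For the upper bound, put $\alpha'=\alpha/16$, let $\mu$ attain the maximum in (1) for $\alpha'$, and let $n$ be the claimed bound.

Fix a prior. By Lemma 4 there is an $i<n$ with
$$\mathbb E\big[\mathbb E_\mu V_{\mathcal K_i}(f)\big]\le\frac1{16\,\mathrm{AD}(C,\alpha')}.$$
By the choice of $\mu$, the cluster $\mathcal K_i$ is then $\alpha'$-ambiguous with probability at most $1/16$. When it is not, there is a hypothesis $h$, determined by $T_i$, with
$$\pi_i\{c:\operatorname{err}_{D_{i,c}}(h)\ge\alpha'\}<\tfrac1{16}.$$
For the remaining concepts,
$$\mathbb E[\operatorname{err}_D(h)\mid T_i,c]=\operatorname{err}_{D_{i,c}}(h)<\alpha',$$
so by Markov's inequality $\operatorname{err}_D(h)>\alpha$ has conditional probability at most $1/16$.

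For every prior, some map from transcripts to hypotheses thus fails with probability at most $3/16$. There are finitely many such maps, and the users' randomizers do not depend on the prior. By the minimax theorem, one random choice of the map fails with probability at most $3/16$ for every realizable $D$.

For the lower bound, let $\Pi$ be supported on $9\alpha$-ambiguous clusters, and put $\delta=\max_f\mathbb E_\Pi V_{\mathcal K}(f)$. Draw $\mathcal K\sim\Pi$ and then $c\sim\pi$, and set
$$P=D_c,\qquad Q=\sum_{c'}\pi(c')D_{c'}.$$
Run the protocol of Lemma 2 and consider the event $\operatorname{err}_{D_c}(h)\ge9\alpha$. On data from $P$ it has probability at most $1/32$. On data from $Q$, the output is independent of $c$ given $\mathcal K$, so the event has probability at least $1/16$. Lemma 1 gives
$$3\varepsilon\sqrt{128\,n(C,\alpha)\,\delta}\ge\tfrac1{32}.$$
Taking the infimum over $\Pi$ in (1) finishes the proof. ∎

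**Remark 1.** The lower bound allows shared randomness and arbitrary messages. The upper bound needs no shared randomness, and each message depends on the data through a single bit. On the other hand, the upper bound is information-theoretic, and we make no claim about the running time of the server.

## 4. Hardness of approximating the sample complexity

The infimum over clusters in (1) is not a convex program, and one might hope for a simpler quantity. Our second main result excludes this. A class is given as its $|C|\times|X|$ table, and $\mathrm{QP}$ denotes deterministic quasi-polynomial time.

**Theorem 2.** *There is an absolute constant $\gamma>0$ such that the following holds for all fixed $\varepsilon\in(0,1]$ and $\delta\in(0,\gamma)$. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no quasi-polynomial time algorithm distinguishes the cases*
$$\text{(a)}\quad n\big(C,2^{-s^{\delta/2}}\big)\le2^{s^\delta},\qquad\qquad\text{(b)}\quad n\big(C,\tfrac1{25}\big)\ge2^{s^\gamma}.$$

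The proof transforms a class into one whose sample complexity is controlled by a combinatorial parameter. A *star* of size $M$ in $C$ consists of concepts $c_1,\dots,c_M$ and points $x_1,\dots,x_M$ such that $c_i(x_j)=0$ exactly when $i=j$. Let $\sigma(C)$ be the largest size of a star. This is the star number of [12], centered at the constant function 1.

For $X=\{0,1\}^w$, we say that $C$ has *$(d,B,\tau)$-certificates* if for every $c\in C$ there is a polynomial $a_c:X\to[0,B]$ of degree at most $d$ with
$$a_c(x)\le\tau\ \text{ if }c(x)=1,\qquad a_c(x)\ge1\ \text{ if }c(x)=0.$$
We always take $d,B\ge1$. Certificates allow a private version of the closure algorithm (see, e.g., [13]).

**Lemma 5.** *Let $\sigma\ge\max\{1,\sigma(C)\}$, $0<\alpha<1$ and $\tau=\alpha/(3\sigma)$. Suppose that $C$ has $(d,B,\tau)$-certificates. There is a protocol with $\varepsilon^{-2}\big((w+1)^dB/\tau\big)^{O(1)}$ users which, for any distribution $D$ on $Z$, returns with probability at least $19/20$ a family $F\subseteq C$ such that*

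1. *$F$ contains every $c$ with $D\{y=1,\ c(x)=0\}=0$;*
2. *$h=\min_{c\in F}c$ satisfies $D\{y=1,\ h(x)=0\}\le\alpha$, where an empty minimum is 1.*

*If $D$ is realizable, these properties imply $\operatorname{err}_D(h)\le\alpha$.*

*Proof.* There are $K\le(w+1)^d$ parity functions $\chi$ of degree at most $d$, and each $a_c$ is a linear combination of them with coefficients bounded by $B$. Assign a group of $O(K^2B^2\ln(2K)/(\tau\varepsilon)^2)$ users to each query $y\chi(x)$. By Hoeffding's inequality, with probability at least $19/20$ all these queries are estimated within $\tau/(KB)$. Then every $D(ya_c)$ is estimated within $\tau$.

Let $F$ consist of the concepts whose estimate is at most $2\tau$. The first property follows, and every $c\in F$ satisfies
$$D\{y=1,\ c(x)=0\}\le D(ya_c)\le3\tau.$$
The zero set of $h$ is the union of the zero sets of the members of $F$. In a minimal subfamily with the same union, each member has a zero that no other member has. This subfamily forms a star, so it has at most $\sigma$ members, which proves the second property.

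Finally, if $D\in\mathcal P_c$, then $c\in F$ and $h\le c$. So $h$ makes no error on examples with label 0. ∎

We now describe the transformation. Let $G$ be a nonempty class of Boolean functions on $\{0,1\}^q$, let $k\ge1$, and let $L,J,t$ be as in Lemma 3.

A *key* is a pair $v=(v',v'')\in\mathbb F_2^J\times\mathbb F_2^J$. It decodes a string $p=(p_{j,0},p_{j,1})_{j\le J}\in\mathbb F_2^{2J}$ to
$$p|_v=\big(p_{j,v'_j}+v''_j\big)_{j\le J}\in\{0,1\}^J,$$
as in the pattern matrix method [16]. We identify the keys, linearly over $\mathbb F_2$, with the field $\mathbb F$ of order $2^{2J}$. For $m=(m_1,m_2,m_3)\in\mathbb F^3\cong\mathbb F_2^{6J}$ put $v(m)=m_3+m_1m_2$.

The new domain is $X=\mathbb F_2^{2J}\times\mathbb F_2^{6J\times2J}$, so its points have $w=2J+12J^2$ bits. For $m$ as above and a matrix $b\in\mathbb F_2^{6J\times2J}$, define the *line*
$$\mathcal L_{m,b}=\{(p,\ mp^\top+b):p\in\mathbb F_2^{2J}\}.$$
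Two lines with different parameters share at most one point. Indeed, they are disjoint if $m=m'$. Otherwise, a row in which $m$ and $m'$ differ determines $p$.

The *lift* $G^{[k]}$ consists of the concepts $c_{g,m,b}$, $g\in G$, where $c_{g,m,b}(p,\eta)=1$ exactly when
$$(p,\eta)\in\mathcal L_{m,b},\qquad t:=t(p|_{v(m)})\in\{0,1\}^q,\qquad g(t)=1.$$
Distributions are lifted in the same way. For $\nu$ on $\{0,1\}^J$, draw $\zeta\sim\nu$, draw $p$ uniformly subject to $p|_{v(m)}=\zeta$, and let $\nu^{m,b}$ be the law of $(p,mp^\top+b)$.

The lines will force all members of a large star to use the same key. The next lemma shows that they nevertheless do not help a query that is fixed in advance.

**Lemma 6.** *Let $\nu,\tilde\nu$ have the same marginals on any $k$ coordinates, and let $(m,b)$ be uniform. Then for every $f:X\to[-1,1]$,*
$$\mathbb E\big(\nu^{m,b}f-\tilde\nu^{m,b}f\big)^2\le4\cdot2^{-k}.$$

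*Proof.* Put $\psi=\nu-\tilde\nu$ and $\psi_v(p)=2^{-J}\psi(p|_v)$, so that $\|\psi_v\|_1\le2$. We first claim that, for a uniform key $v$ and every real function $\varphi$ of $p$,
$$\mathbb E_v\Big(\sum_p\psi_v(p)\varphi(p)\Big)^2\le2\cdot2^{-k}\,\|\varphi\|^2,\tag{3}$$
where $\|\varphi\|^2$ is the mean square under the uniform distribution.

For $I\subseteq[J]$ let $\chi_I$ be the corresponding parity function. The number $\psi\chi_I$ is at most 2 in absolute value, and it vanishes when $|I|\le k$. Fourier expansion of $\varphi$ gives
$$\sum_p\psi_v(p)\varphi(p)=\sum_{|I|>k}(\psi\chi_I)\,\chi_I(v'')\,\widehat\varphi\big(\{(j,v'_j):j\in I\}\big).$$
When we square and average over $v''$, the cross terms vanish. Each Fourier coefficient of $\varphi$ occurs for at most one $I$, and then with probability $2^{-|I|}$ over $v'$. Parseval's identity yields (3).

Next expand $f(p,\eta)=\sum_Sf_S(p)(-1)^{\langle S,\eta\rangle}$ over binary matrices $S$. For every $p$ we have $\sum_Sf_S(p)^2\le1$. After averaging over $b$, the quantity to be bounded equals
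$$\sum_S\mathbb E_m\sum_{p,p'}\psi_{v(m)}(p)\,\psi_{v(m)}(p')\,f_S(p)f_S(p')\,(-1)^{m^\top S(p+p')}.\tag{4}$$

The key $v(m)$ is uniform, and given $v(m)=v$ we have $m=(m_1,m_2,v+m_1m_2)$ with $m_1,m_2$ independent and uniform. Consider a nontrivial character $(-1)^{\operatorname{Tr}(a_1m_1+a_2m_2+a_3m_3)}$. If $a_3=0$, its conditional mean is zero. Otherwise, the average over $m_1$ vanishes unless $m_2=a_1/a_3$. In both cases the conditional mean is at most $1/|\mathbb F|$ in absolute value.

Now replace $m$ in the last factor of (4) by an independent uniform vector $m'$. This changes (4) by at most
$$\frac1{|\mathbb F|}\,\mathbb E_v\sum_{p,p'}|\psi_v(p)\psi_v(p')|\sum_S|f_S(p)f_S(p')|\le\frac4{|\mathbb F|}\le2\cdot2^{-k}.$$
After the replacement, we apply (3) to $\varphi(p)=f_S(p)(-1)^{m'^\top Sp}$ for each $S$ and $m'$. This bounds the modified expression by $2\cdot2^{-k}\sum_S\|f_S\|^2\le2\cdot2^{-k}$. ∎

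**Lemma 7.** *The lift $C=G^{[k]}$ has the following properties.*

1. *$\sigma(C)\le\max\{3,\sigma(G)\}$.*
2. *If $G$ has $(d,B,\tau)$-certificates with $d\ge2$, then $C$ has $(d,BJ^{O(d)},\tau)$-certificates.*
3. *If $G$ has a star of size $M\ge2$, then $\mathrm{AD}(C,2/5)\ge\frac14\min\{2^k,M^2\}$.*

*Proof.* (1) In a star of size at least 4, any two concepts have two common positive points. Hence all its concepts use the same $(m,b)$. Each point of the star is positive for one of them, so it lies on $\mathcal L_{m,b}$ and has a Boolean weight vector $t$. These vectors, together with the underlying members of $G$, form a star in $G$.

(2) Extend $a_g$ multilinearly to $\mathbb R^q$. Its Fourier expansion shows that $|a_g|\le H:=B(q+1)^d(2L)^d$ on $\{0,\dots,L\}^q$. With $t=t(p|_{v(m)})$ put
$$a(p,\eta)=a_g(t)+(H+1)\Big[\sum_{j=1}^qt_j(t_j-1)+\operatorname{dist}(\eta,\ mp^\top+b)\Big],$$
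where $\operatorname{dist}$ is the Hamming distance. For fixed $(m,b)$, the vector $t$ is affine in the bits of $p$, and the distance has degree at most 2. So $a$ has degree at most $d$.

The bracket is an integer between 0 and $13J^2$. If it is positive, then $c_{g,m,b}=0$ and $a\ge1$. If it is zero, then $t$ is Boolean, $c_{g,m,b}=g(t)$ and $a=a_g(t)$. Thus $a$ is the required certificate.

(3) Let $(g_i,u_i)_{i\le M}$ be the star. Let $U_i$ be $\nu_{u_i}$ conditioned on $t=u_i$, so that $\nu_{u_i}\ge0.9\,U_i$. For fixed $(m,b)$ define
$$D_i=\frac12\,\nu_{u_i}^{m,b}\otimes\delta_0+\frac1{2(M-1)}\sum_{j\ne i}U_j^{m,b}\otimes\delta_1,$$
where $\delta_y$ is the point mass on the label $y$. Under $\nu_{u_i}$, the vector $t$ is either $u_i$ or not Boolean. Hence $D_i$ is realized by $c_{g_i,m,b}$, and these $M$ concepts are distinct. Let $\mathcal K_{m,b}$ be the cluster that gives them equal weights.

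Let $\bar\nu$ and $\bar U$ be the averages of the $\nu_{u_i}$ and of the $U_i$. The average of the $D_i$ is
$$\bar D=\tfrac12\,\bar\nu^{m,b}\otimes\delta_0+\tfrac12\,\bar U^{m,b}\otimes\delta_1.$$
Since $\bar\nu\ge0.9\,\bar U$, every hypothesis has error at least $0.45$ on $\bar D$. It therefore has error at least $0.4$ on at least a fraction $0.05/0.6>1/16$ of the $D_i$. So $\mathcal K_{m,b}$ is $2/5$-ambiguous.

For any query $f$,
$$|D_if-\bar Df|\le\tfrac12\big|\nu_{u_i}^{m,b}f(\cdot,0)-\bar\nu^{m,b}f(\cdot,0)\big|+\frac1M.$$
By Lemmas 3 and 6, the average of $V_{\mathcal K_{m,b}}(f)$ over $(m,b)$ is at most $2\cdot2^{-k}+2M^{-2}$. The claim follows from (1). ∎

It remains to show that the star size is hard to approximate for classes with certificates of low degree. We adapt the clique reduction of [8], amplified by an extractor as in [18]. Two published results are needed.

- **PCP theorem [1].** For some constant $\rho>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a fraction $\rho$ of the clauses.
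- **Extractors [11].** Fix $\rho>0$. For all integers $j\ge1$ and $\ell\ge2j$ there is a polynomial-time computable map $\mathrm{Ext}:\{0,1\}^\ell\times[r]\to\{0,1\}^j$, with $r=\ell^{O(1)}$, such that the following holds. If $\xi$ is uniform on a set of at least $2^{2j}$ strings and $i$ is independent and uniform, then $\mathrm{Ext}(\xi,i)$ is within total variation distance $\rho/2$ of uniform.

We also need a code whose codewords can be recognized by local checks. For a message length $\ell'$, choose a binary $8\ell'\times\ell'$ matrix that maps every nonzero vector to one of weight at least $2\ell'$. A random matrix fails with probability at most $2^{\ell'}e^{-\ell'}<1$, so one can be found in time $2^{O(\ell'^2)}$. Let $\mathrm{Enc}(e)$ consist of the message $e$ and all partial sums that occur in the matrix-vector product. Its length is $q=\ell'+8\ell'^2$. The codewords are defined by at most $q$ checks on at most three bits each. Two distinct codewords agree on at most three quarters of the $8\ell'$ complete sums.

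*Proof of Theorem 2.* Take a formula from the PCP theorem, with three variables per clause. By repeating clauses and halving $\rho$, we may assume that the number $N$ of clauses is a power of two. By adding unused variables, we may assume that there are $4N$ variables. The literals are then the strings of $\log_2N+3$ bits.

Fix an integer $A\ge\max\{2,2/\delta\}$ and put $\ell=(\log_2N)^A$. Through the extractor with $j=\log_2N$, each $\xi\in\{0,1\}^\ell$ selects $r$ clauses. If every assignment violates a fraction $\rho$ of the clauses, then each assignment satisfies all the selected clauses for fewer than $N^2$ strings $\xi$. Otherwise, the extractor's output on those strings would miss a set of density $\rho$.

A *record* is a string $\xi$ followed by a list of $3r$ literals. It is *admissible* if, for each clause selected by $\xi$, the corresponding three literals assign values to the variables of that clause, in order, so as to satisfy it. Two records *conflict* if one contains the negation of a literal of the other. For an admissible record $e$ define $g_e:\{0,1\}^q\to\{0,1\}$ by
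$$g_e(u)=1\iff u=\mathrm{Enc}(e')\text{ for a record }e'\ne e\text{ that does not conflict with }e.$$
Here $e'$ need not be admissible. Let $G$ be the class of these functions and let $C=G^{[2\ell]}$.

All of $r,q,J,w$ and $\log|G|$ are polynomial in $\ell$, with absolute exponents. Hence $\ell\le s\le\ell^{1/\gamma}$ for an absolute constant $\gamma>0$ and large $N$. The table of $C$ can be computed in time $2^{\ell^{O(1)}}$, which is quasi-polynomial in $N$.

*Certificates.* For $d\ge\log_2N+3$, let $a_e(u)$ be the sum of

- the number of checks of the code that $u$ violates;
- the number of literal positions in the message part of $u$ that hold the negation of a literal of $e$;
- the $d$-th power of the fraction of complete sums on which $u$ agrees with $\mathrm{Enc}(e)$.

Each of these terms is nonnegative and has degree at most $d$. If $g_e(u)=0$, one of them is at least 1. If $g_e(u)=1$, the first two vanish and the third is at most $(3/4)^d$. So $G$ has $(d,\ q+3r+1,\ (3/4)^d)$-certificates.

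*Satisfiable formulas.* A satisfying assignment gives an admissible record $e_\xi$ for every $\xi$, and these records do not conflict. The pairs $(g_{e_\xi},\mathrm{Enc}(e_\xi))$ form a star of size $2^\ell$. The dimension is nonincreasing in the accuracy parameter, and $9/25\le2/5$. Lemma 7 and Theorem 1 therefore give, for large $N$,
$$n(C,1/25)\ge2^{-23}4^\ell\ge2^\ell\ge2^{s^\gamma}.$$
This is case (b).

*Formulas that are far from satisfiable.* Consider a star $(g_{e_i},u_i)$ of size at least 2. Each $u_i$ is positive for another member of the star, so $u_i=\mathrm{Enc}(e'_i)$ for some record $e'_i$. There are two kinds of indices.

Suppose first that $e'_i$ contains the negation of a literal $\lambda_i$ of $e_i$. Then $\lambda_i$ occurs in no other $e_j$, because $g_{e_j}(u_i)=1$. So there are at most $8N$ such indices.

For every other index, $e'_i=e_i$, and this record does not conflict with itself. These records do not conflict with each other either, so one assignment makes all their literals true. Under this assignment each of them is determined by its string $\xi$, and all clauses selected by that $\xi$ are satisfied. So there are fewer than $N^2$ such indices.

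By Lemma 7 we conclude that $\sigma(C)\le9N^2$. Put $\alpha=2^{-s^{\delta/2}}$, $\tau=\alpha/(27N^2)$ and $d=\lceil\log_{4/3}(1/\tau)\rceil$. Since $\log_2N=\ell^{1/A}\le s^{\delta/2}$, we have $d=O(s^{\delta/2})$. Lemmas 7 and 5 give, for large $N$,
$$n(C,\alpha)\le\varepsilon^{-2}s^{O(d)}\le2^{s^\delta}.$$
This is case (a).

An algorithm that distinguishes (a) from (b) in quasi-polynomial time would thus solve an NP-hard problem in quasi-polynomial time. ∎

**Corollary 1.** *Fix $\varepsilon$. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, there are no polynomial-time computable quantity $\Gamma(C)$ and constants $\alpha_0,\kappa>0$ such that, for all classes $C$,*
$$n(C,1/25)\le\big(s\,\Gamma(C)\big)^\kappa\qquad\text{and}\qquad\Gamma(C)\le\big(s\,n(C,\alpha_0)\big)^\kappa.$$

*Proof.* Take $\delta=\gamma/2$. For large $s$ we would have $\log\Gamma(C)\le O(s^{\gamma/2})$ in case (a) and $\log\Gamma(C)\ge\Omega(s^\gamma)$ in case (b). ∎

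**Remark 2.** The corollary applies to margin complexity, to the norms of [6,7], and to any other efficiently solvable convex program built from the table of $C$. Theorem 2 also holds for learning with non-adaptive statistical queries, with the complexity measured as the larger of the number of queries and the inverse tolerance. Indeed, the learner of Lemma 5 is such an algorithm, and any such algorithm can be simulated by randomized response with polynomial overhead.

## 5. Examples

### 5.1. Toy example

The factor $\ln|C|$ in Theorem 1 cannot be removed. Let $C$ consist of all Boolean functions on $N$ points. By (2), $\mathrm{AD}(C,\alpha)\le32N/\alpha^2$.

On the other hand, let $c$ be uniform and let $D_c$ have the uniform marginal on $X$. The values of $c$ are independent, so $\operatorname{Var}(D_cf)\le1/N$ for every query. By Lemma 1, a transcript carries at most $9n\varepsilon^2/N$ nats of information about $c$. Any hypothesis has error at most $1/4$ for at most a fraction $e^{-N/8}$ of the concepts. By Fano's inequality, learning requires $\Omega(N)$ nats. Hence, for each fixed $\alpha\le1/9$,
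$$n(C,\alpha)=\Theta(N^2/\varepsilon^2),$$
which matches the upper bound of Theorem 1.

### 5.2. Lower bounds from few concepts

Let $\mathrm{AD}_M$ be defined as in (1), but using only clusters supported on at most $M$ concepts. The case $M=2$ expresses the two-point method, with a randomly chosen pair of conflicting distributions.

**Corollary 2.** *There are classes with arbitrarily large $s$ such that $n(C,1/25)\ge2^{s^{\Omega(1)}}$, while*
$$\mathrm{AD}_M(C,\alpha)\le s^{O(\log(M/\alpha))}\qquad\text{for all }M\ge2,\ 0<\alpha<1.$$

*Proof.* For $e\in\{0,1\}^\ell$, let $g_e$ be the indicator of all codewords other than $\mathrm{Enc}(e)$, and let $C$ be the lift of this class with $k=2\ell$. Then $s=\ell^{\Theta(1)}$, and the functions $g_e$ form a star of size $2^\ell$. The lower bound follows from Lemma 7 and Theorem 1.

Put $\tau=\alpha/(3M)$. We use the certificates from the proof of Theorem 2 without their second term. By Lemma 7, $C$ then has $(d,B,\tau)$-certificates with $d=O(\log(M/\alpha))$ and $B=s^{O(d)}$. Let $\mu$ be uniform on the $K=s^{O(d)}$ queries from Lemma 5.

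Suppose that a cluster on at most $M$ concepts satisfies $\mathbb E_\mu V_{\mathcal K}(f)\le\tau^2/(32MK^3B^2)$. The set $F=\{c:\pi(c)\ge1/(32M)\}$ has weight at least $31/32$. For $c\in F$ and each of the $K$ queries, $D_cf$ is within $\tau/(KB)$ of its $\pi$-average. Hence, for $c,c'\in F$,
$$D_c\{y=1,\ c'(x)=0\}\le D_c(ya_{c'})\le D_{c'}(ya_{c'})+2\tau\le3\tau.$$
The hypothesis $\min_{c\in F}c$ therefore has error at most $3(M-1)\tau<\alpha$ on each $D_c$ with $c\in F$. The cluster is not $\alpha$-ambiguous, so $\mathrm{AD}_M(C,\alpha)\le32MK^3B^2/\tau^2$. ∎

### 5.3. Learning versus refutation

Following [6], a protocol *refutes* $C$ at level $\alpha$ if it accepts every realizable distribution and rejects every distribution on which all hypotheses have error at least $\alpha$. We require success probability $3/4$ in both cases. It is shown in [6] that realizable learning is essentially no harder than refutation. The converse fails, even under the closure assumption of [4].

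**Corollary 3.** *For every $k$ there is a class, closed under negation and with $s=k^{O(1)}$, that can be learned to any error $\alpha$ with $\mathrm{poly}(k,1/\alpha)/\varepsilon^2$ users, while refutation at level $0.45$ requires at least $2^k/(36\varepsilon^2)$ users.*

*Proof.* Take $q=1$, and let $G$ consist of the single function $g(u)=1-u$, which has the certificate $a_g(u)=u$. Let $C_0=G^{[k]}$ and $C=C_0\cup\{1-c:c\in C_0\}$.

Let $U$ be the point mass at the zero string, and consider
$$P=\tfrac12U^{m,b}\otimes\delta_1+\tfrac12\nu_1^{m,b}\otimes\delta_0,\qquad Q=\tfrac12U^{m,b}\otimes\delta_1+\tfrac12\nu_0^{m,b}\otimes\delta_0.$$
By Lemma 3, $P$ is realizable, and every hypothesis has error at least $0.45$ on $Q$. For uniform $(m,b)$, Lemma 6 gives $\mathbb E(Pf-Qf)^2\le2^{-k}$. By Lemma 1, refutation requires $3\varepsilon\sqrt{n2^{-k}}\ge1/2$, which is the claimed bound.

For learning, assume $\alpha\le1/8$. By Lemma 7, we may apply Lemma 5 to $C_0$ with $\sigma=3$, $d=2$ and $B=\mathrm{poly}(k)$. Apply it once with the given labels and once with flipped labels, obtaining families $F_1$ and $F_0$.

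With further users, estimate the mean label and all point masses $D\{z\}$ within $\alpha$. For the point masses, each user sends a uniformly random $f\in\{-1,1\}^Z$ and the randomized response $\beta$. The variable $\beta f(z)/\theta$ is unbiased for $D\{z\}$, so $O(s/(\alpha\varepsilon)^2)$ users suffice. With probability at least $3/4$ all these steps succeed, and we assume that they do.

Let $A_y=\bigcap_{c\in F_y}c^{-1}(1)$ and $A=A_0\cap A_1$. Predict $y$ on $A_y\setminus A$, and predict arbitrarily outside $A_0\cup A_1$. By Lemma 5, the errors outside $A$ have mass at most $2\alpha$.

If the target is $c\in C_0$, then $c\in F_1$ and the target equals 1 on $A$. If it is $1-c$, then $c\in F_0$ and it equals 0 on $A$. It remains to choose between these two constants.

- If some $F_y$ is empty, the correct constant is $1-y$.
- If $F_0\cup F_1$ contains two distinct concepts, they use different lines, so $|A|\le1$. Choosing the label with the larger estimated mass at that point causes error at most $2\alpha$.
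- Otherwise $F_0=F_1=\{c\}$, so $A$ has mass at least $1-2\alpha$. The estimated mean label then identifies the constant.

The total error is at most $4\alpha$, and rescaling $\alpha$ completes the proof. ∎
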